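# An Eigenvalue Law for the Minimax Error of Byzantine-Robust Learning with Strongly Convex Local Losses

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study distributed learning with $r$ regular and $q$ Byzantine clients, where $q$ is known but arbitrary and every sample loss is smooth and $\mu$-strongly convex on $\mathbb R^d$. Let $\Sigma$ be the covariance of the regular clients' gradients at the optimum. We show that the mean squared distance from the regular clients' models to the optimum can be brought down to the sum of the $q/r$ largest eigenvalues of $\Sigma/\mu^2$, the last one counted fractionally. For every $\Sigma$, this value is exactly minimax if $q<r$. For larger $q$ it is minimax up to the factor $1-4\sqrt{m/r}$, where $m=\min\{\lfloor q/r\rfloor,d\}$. Our algorithm approaches it at an accelerated linear rate, although clients participate at random and evaluate one sample gradient when they do. The algorithm does not know $\Sigma$ and needs no heterogeneity bound away from the optimum. Its main component is a polynomial-time aggregation step that returns one model per client and behaves like a projection onto consensus on every set of $r$ clients at once.

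## I. Introduction

In distributed learning, a server and its clients minimize a sum of private losses. Byzantine clients may send arbitrary messages, and with heterogeneous data they cannot be told apart from unusual regular clients. Some error is therefore unavoidable. This paper asks how large that error is, and whether an efficient asynchronous method attains it.

Most methods keep one model and replace the average gradient by a robust aggregate [2]–[5]. This approach has been combined with variance reduction [6], partial participation [7] and acceleration [8], [9]. It requires a regular majority and control of the gradient dissimilarity along the whole trajectory. For smooth convex losses with condition number $\kappa$, such control follows from a bound at the optimum. The resulting guarantees tolerate a Byzantine fraction of order $1/\kappa$ [10], or $\kappa^{-3/2}$ with acceleration [9].

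Tools from robust statistics replace the total variance of the gradients by their largest directional variance [11]. The closest result for a Byzantine majority is due to Charikar, Steinhardt and Valiant [12]. Given $n=r+q$ strongly convex functions, their centralized algorithm returns $O(n/r)$ candidates, one of which has squared error $O\big(\frac nr\log\frac{2n}{r}\cdot S^2/\mu^2\big)$. Here $S^2$ bounds the directional variance at every point of the domain. Personalized models have also been studied as a defence, under cluster separation [13] or a regular majority [14].

Penalty methods [15], [16] give each client its own model and charge for disagreement. Zhu, Huang, Zhao and Xu [1] combined this idea with variance reduction and with participation at probability $\gamma$. Their analysis allows any number of Byzantine clients and measures heterogeneity only at the optimum. However, their steady-state bound, divided among the regular clients, is at least
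$$\frac{q^2+(1-\gamma)r^2}{\gamma r}\cdot\frac{\operatorname{tr}\Sigma}{\mu^2},$$
whereas training without any communication already guarantees $\operatorname{tr}\Sigma/\mu^2$. Broad families of regularizers are also known to be statistically suboptimal under contamination [17].

**Contributions.** We keep the setting of [1], with strongly convex sample losses and a known bound on $q$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, padded with zeros, and define
$$\Lambda_\rho(\Sigma):=\sum_{j\le\lfloor\rho\rfloor}\lambda_j+(\rho-\lfloor\rho\rfloor)\lambda_{\lfloor\rho\rfloor+1},\qquad \rho:=q/r. \tag{1}$$

- For every $q$, our algorithm reaches mean squared error $\Lambda_\rho(\Sigma)/\mu^2+\varepsilon$ over the regular clients. With $J$ samples per client, it needs $O(\gamma^{-1}(J+\sqrt{J\kappa})\log(1/\varepsilon))$ iterations as $\varepsilon\to0$. Each iteration takes polynomial time (Theorem 1).
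- No method does better if $q<r$. For larger $q$, no method improves on this error by more than the factor $1-4\sqrt{m/r}$, where $m=\min\{\lfloor\rho\rfloor,d\}$ (Theorem 2). So when $r\gg m$, every additional $r$ Byzantine clients cost one more eigenvalue.
- If $q<r$, the minimax squared error of a single server model is exactly $\frac{q}{r-q}\lambda_1/\mu^2$, for every $\kappa$ (Corollary 1 and Theorem 2).
- With i.i.d. data and a sufficiently small constant Byzantine fraction, the algorithm has a dimension-free sub-Gaussian rate. The only moment assumption is a finite gradient covariance at the population optimum (Corollary 2).

Like [1] and [12], we assume strong convexity at every regular client. The works [9], [10] assume it only for the sum, so our results do not contradict the breakdown point in [10].

## II. Problem Formulation and Algorithm Design

There are $n=r+q$ clients, with $r,q\ge1$. An unknown set $\mathcal R$ of $r$ clients is regular. Client $i\in\mathcal R$ holds $f_i(x)=\frac1J\sum_{j=1}^Jf_i(x;j)$. For a set $H$ of clients that follow the protocol, let
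$$x_H^*:=\arg\min_{x\in\mathbb R^d}\sum_{i\in H}f_i(x),\qquad \Sigma_H:=\frac1{|H|}\sum_{i\in H}\nabla f_i(x_H^*)\nabla f_i(x_H^*)^\top. \tag{2}$$
A shared regularizer $f_0$, as in [1], is included by adding $f_0/r$ to every sample loss. The goal is to produce models $x_i$ for which $\frac1r\sum_{i\in\mathcal R}\|x_i-x_{\mathcal R}^*\|^2$ is small.

Suppose that the server has one vector $b_i$ per client. If it knew $\mathcal R$, it could give every regular client the average $z_i=\bar b_{\mathcal R}$. The property of averaging used in convergence proofs is
$$\sum_{i\in\mathcal R}\langle z_i-b_i-y_i,\;z_i-x\rangle=0\quad\text{for all }x\text{ and all }(y_i)\text{ with }\sum_{i\in\mathcal R}y_i=0. \tag{3}$$
We will enforce a relaxation of (3) for all candidate sets simultaneously.

For a symmetric $n\times n$ matrix $A$, put $D_A:=\operatorname{diag}(A\mathbf 1)$ and $Q_A:=D_A-A$. Define
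$$\mathcal K:=\{A:\ 0\preceq A\preceq D_A\preceq I,\ \operatorname{tr}A=1,\ rA_{ii}\le(D_A)_{ii}\ \forall i\},$$
$$\mathcal P:=\{P\in\mathbb R^{d\times d}:\ 0\prec P\preceq I,\ \operatorname{tr}P\le\rho\}.$$
The set $\mathcal K$ is convex and compact. It contains the averaging matrix $A_H:=\mathbf 1_H\mathbf 1_H^\top/|H|$ of every set $H$ with $|H|\ge r$.

Let $B,Z\in\mathbb R^{n\times d}$ have rows $b_i^\top,z_i^\top$. For $\theta\in(0,\frac12]$, define
$$\begin{aligned}\Phi(Z,P;A):={}&\langle Z-B,Q_AZ\rangle-\theta\langle Z,Q_AZ\rangle+\frac1{4\theta}\langle Z-B,A(Z-B)\rangle\\&+\theta\operatorname{tr}(P^{-1}Z^\top Q_AZ).\end{aligned} \tag{4}$$
The aggregation step, with tolerance $\epsilon_0>0$, is
$$\text{find }Z\text{ and }P\in\mathcal P\text{ such that }\ \Psi(Z,P):=\max_{A\in\mathcal K}\Phi(Z,P;A)\le\epsilon_0. \tag{5}$$

The last term of (4) takes the place of the $l_p$ penalty in [1]. Minimized over $P$, it is the squared cluster norm, or spectral $k$-support norm, of multi-task learning [18], [19]. Coupling individual models through a trace-bounded matrix is also the main idea of [12]. The set $\mathcal K$ is a one-cluster analogue of the $k$-means relaxation in [20].

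The clients keep a gradient table as in SAGA [21], and their update adapts the random gradient extrapolation of Lan and Zhou [22]. Let $L$ be the smoothness constant, $\kappa:=L/\mu$, and $h_i(x;j):=f_i(x;j)-\frac\mu2\|x\|^2$. For a target accuracy $\varepsilon>0$, set
$$\tau=\frac1{1+\sqrt{\kappa/J}},\qquad \alpha=\frac{\gamma\tau}{\mu J},\qquad \theta=\frac{\alpha\mu}2,\qquad \epsilon_0=r\theta\varepsilon. \tag{6}$$
Then $\alpha\mu=\gamma/(J+\sqrt{J\kappa})\le\frac12$.

---

**Algorithm 1** Asynchronous Spectrally Penalized Aggregation

**Regular client $i$**

*Initialization:* set $\phi^0_{i,j}=x^0$ for all $j$, store the gradients $\nabla h_i(x^0;j)$, and upload their average $g_i^0$.

*If active at iteration $k$:*

1. Receive $z_i^k$ and draw $j$ uniformly from $\{1,\dots,J\}$.
2. Set $\phi_{i,j}^{k+1}=(1-\tau)\phi_{i,j}^k+\tau z_i^k$.
3. Send $\delta_i^k=\nabla h_i(\phi_{i,j}^{k+1};j)-\nabla h_i(\phi_{i,j}^k;j)$ and store the new gradient.

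All other table entries stay unchanged.

**Central server**

*Initialization:* set $x_i^0=x^0$ and record $g_i^0$ for all $i$, using $0$ if nothing is uploaded.

*For $k=0,1,2,\dots$:*

1. Form $b_i^k=(1-\alpha\mu)x_i^k-\alpha g_i^k$ for all $i$, and compute $Z^k$ from (5).
2. Send $z_i^k$ to each active client and receive $\delta_i^k$. Set $\delta_i^k=0$ for silent clients.
3. For all $i$, set $x_i^{k+1}=z_i^k-\frac\alpha\gamma\delta_i^k$ and $g_i^{k+1}=g_i^k+\frac1J\delta_i^k$.

*Output:* the model $x_i^k$ for client $i$.

---

## III. Convergence Analysis

We use two assumptions. The proofs are in the Appendix.

**Assumption 1.** *Every sample loss $f_i(\cdot\,;j)$ of a regular client is $\mu$-strongly convex and has an $L$-Lipschitz gradient.*

**Assumption 2.** *Given everything that happened before iteration $k$, each regular client is active at iteration $k$ with probability $\gamma\in(0,1]$, and an active client's sample index is uniform.*

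**Remark 1.** Assumption 1 covers smooth convex losses with a ridge term, such as the softmax regression in [1]. If only the averages $f_i$ are strongly convex, the results apply with $J=1$, that is, with full local gradients. Byzantine clients may participate whenever they like and may see all data and all past and current random choices.

The first result shows that (5) is always solvable and gives the required substitute for (3).

**Lemma 1.** *For every $B$, $\theta\in(0,\frac12]$ and $\epsilon_0>0$, problem (5) has a solution. One can be computed in time polynomial in $n$, $d$ and the bit length of $(B,\theta,\epsilon_0)$. Every solution satisfies*
$$\sum_{i\in H}\langle z_i-b_i-y_i,z_i-x\rangle\le\theta\sum_{i\in H}\|z_i-x\|^2+\frac1{4\theta}\Lambda_\rho\Big(\sum_{i\in H}y_iy_i^\top\Big)+\epsilon_0 \tag{7}$$
*for all $H$ with $|H|\ge r$, all $x\in\mathbb R^d$, and all $(y_i)_{i\in H}$ with $\sum_{i\in H}y_i=0$.*

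*Proof.* See Appendix I. □

**Theorem 1.** *Run Algorithm 1 with the parameters (6). Let $H$ be any fixed set of at least $r$ clients that follow the protocol and satisfy Assumptions 1 and 2. Whatever the other clients do,*
$$\mathbb E\Big[\frac1{|H|}\sum_{i\in H}\|x_i^k-x_H^*\|^2\Big]\le\kappa\Big(1-\frac{\gamma}{J+\sqrt{J\kappa}}\Big)^k\|x^0-x_H^*\|^2+\frac{\Lambda_\rho(\Sigma_H)}{\mu^2}+\varepsilon. \tag{8}$$

*Proof.* See Appendix II. □

**Remark 2.** The steady-state term does not involve $\gamma$, $L$, $d$ or the sampling variance. It never exceeds the guarantee $\operatorname{tr}\Sigma_H/\mu^2$ of isolated training, however large $q$ is. For $J=\gamma=1$, the iteration count has the order $\sqrt\kappa\log(1/\varepsilon)$ of Nesterov's method without faults [23]. Since $|H|>r$ is allowed, $q$ need only be an upper bound on the number of Byzantine clients.

The server can also extract an answer of its own.

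**Corollary 1.** *In the setting of Theorem 1, let $E_k$ be the right side of (8). From the models $x_i^k$, the server can compute in polynomial time:*

*(a) if $q<r$, a point $x_0^k$ with $\mathbb E\|x_0^k-x_H^*\|^2\le\frac r{r-q}E_k+\varepsilon$;*

*(b) for any $q$, a list $\mathcal L$ of at most $2n/r$ points with $\mathbb E\min_{x\in\mathcal L}\|x-x_H^*\|^2\le50E_k$.*

*Proof.* See Appendix III. □

Since $\Lambda_\rho\le\rho\lambda_1$, part (b) improves the bound of [12] for smooth losses. It removes the logarithm and needs the variance bound at only one point.

## IV. Optimality and Statistical Accuracy

### A. The Minimax Error

Fix $\Sigma\succeq0$. An *instance* consists of a regular set $\mathcal R$ of size $r$, losses satisfying Assumption 1 with $\Sigma_{\mathcal R}\preceq\Sigma$, and a Byzantine strategy. A *method* is any randomized protocol. It may know $\Sigma$ and use unlimited communication and computation, and each client may use its own data to form its output. Define
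$$\mathcal E(\Sigma):=\inf_{\text{methods}}\ \sup_{\text{instances}}\ \limsup_{k\to\infty}\ \mathbb E\Big[\frac1r\sum_{i\in\mathcal R}\|x_i^k-x_{\mathcal R}^*\|^2\Big].$$
Define $\mathcal E_0(\Sigma)$ in the same way for the squared error of a single server model.

**Theorem 2.** *Let $m=\min\{\lfloor q/r\rfloor,d\}$. For every $\Sigma\succeq0$ and $L\ge\mu$,*
$$\Big(1-4\sqrt{\frac mr}\Big)\frac{\Lambda_\rho(\Sigma)}{\mu^2}\le\mathcal E(\Sigma)\le\frac{\Lambda_\rho(\Sigma)}{\mu^2}. \tag{9}$$
*If $q<r$, then*
$$\mathcal E(\Sigma)=\frac qr\cdot\frac{\lambda_1}{\mu^2},\qquad \mathcal E_0(\Sigma)=\frac q{r-q}\cdot\frac{\lambda_1}{\mu^2}. \tag{10}$$

*Proof.* See Appendix IV. □

**Remark 3.** The method of [1] needs a heterogeneity bound but not $q$, whereas Algorithm 1 needs $q$ but no heterogeneity bound. Some knowledge of $q$ is necessary for (8). Suppose that a method also has zero steady-state error whenever only $r_0<r$ clients are regular and they share one loss. Let $m_0=\min\{\lfloor q/r_0\rfloor,d\}$. Appendix IV shows that its worst-case error with $r$ regular clients is then at least $(1-m_0/r)\Lambda_{m_0}(\Sigma)/\mu^2$.

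### B. Independent and Identically Distributed Data

Suppose that all $nJ$ sample losses are independent copies of a random function $f(\cdot\,;\xi)$ satisfying Assumption 1. Suppose that $\nabla f(x^\circ;\xi)$ has mean zero and finite covariance $V$. After seeing the data, the adversary takes over $q_0$ clients.

**Corollary 2.** *There are universal constants $C,C'$ with the following property. Let $t\ge1$ and assume that $q:=2q_0+\lceil Ct\rceil\le n/3$. Run Algorithm 1 with this $q$ and $r=n-q$, under Assumption 2. With probability at least $1-2e^{-t}$ over the data, the server model of Corollary 1(a) satisfies*
$$\limsup_{k\to\infty}\mathbb E\|x_0^k-x^\circ\|^2\le C'\,\frac{\operatorname{tr}V+(q_0+t)\|V\|_{\rm op}}{\mu^2nJ}+5\varepsilon,$$
*where the expectation is over the run of the algorithm.*

*Proof.* See Appendix V. □

This has the form of the optimal rate for robust mean estimation [24]. In contrast with [3], [11], no moment bound is assumed at any point other than $x^\circ$.

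## V. Conclusions

For smooth and strongly convex local losses, Byzantine clients cost the top $q/r$ eigenvalues of the gradient covariance at the optimum. The law is exact under a regular majority, and asymptotically exact whenever $r\gg\min\{q/r,d\}$. Random participation and gradient sampling do not raise this error. The results are theoretical, and each iteration requires semidefinite optimization at the server. Two questions remain open: whether (7) can be achieved in nearly linear time, and whether the dependence of the rate on $J$ and $\gamma$ is optimal.

## Appendix I: Proof of Lemma 1

**From (5) to (7).** Take $A=A_H$ and $Q=Q_A$, and let bars denote averages over $H$. Splitting each vector into its average and its deviation gives
$$\sum_{i\in H}\big(\langle z_i-b_i,z_i-x\rangle-\theta\|z_i-x\|^2\big)=\langle Z-B,QZ\rangle-\theta\langle Z,QZ\rangle+|H|\big(\langle\bar z-\bar b,\bar z-x\rangle-\theta\|\bar z-x\|^2\big).$$
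The last term is at most $\frac{|H|}{4\theta}\|\bar z-\bar b\|^2=\frac1{4\theta}\langle Z-B,A(Z-B)\rangle$. Since the $y_i$ sum to zero, Young's inequality gives
$$-\sum_{i\in H}\langle y_i,z_i-x\rangle=-\sum_{i\in H}\langle y_i,z_i-\bar z\rangle\le\theta\operatorname{tr}(P^{-1}Z^\top QZ)+\frac1{4\theta}\sum_{i\in H}y_i^\top Py_i.$$
In any orthonormal basis, the diagonal entries of $P$ lie in $[0,1]$ and sum to at most $\rho$. Hence $\operatorname{tr}(PM)\le\Lambda_\rho(M)$ for all $M\succeq0$. Adding the two displays and using $\Phi(Z,P;A_H)\le\epsilon_0$ proves (7).

**Solvability.** We use a minimax argument of the kind familiar from extension theorems for monotone operators [25]. The function $\Phi$ is linear in $A$. It is continuous and jointly convex in $(Z,P)$, because $A,Q_A\succeq0$, $\theta\le1$, and the last term of (4) is a matrix-fractional function of $(Q_A^{1/2}Z,P)$. Since $\mathcal K$ is compact, Sion's theorem [26] gives
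$$\inf_{Z,P}\max_A\Phi=\max_A\inf_{Z,P}\Phi.$$
It therefore suffices to show that $\inf_{Z,P}\Phi\le0$ for each fixed $A\in\mathcal K$.

Write $D=D_A$ and $Q=Q_A$. If $D_{ii}=0$, then row and column $i$ of $A$ and $Q$ vanish, and we delete that index. The matrix $D^{-1/2}AD^{-1/2}$ has orthonormal eigenvectors $u_0,u_1,\dots$ with eigenvalues $s_j\in[0,1]$. We may take $u_0\propto D^{1/2}\mathbf 1$, for which $s_0=1$. The trace of this matrix is $\sum_iA_{ii}/D_{ii}\le n/r=1+\rho$. Therefore
$$\sum_{j\ge1}s_j\le\rho. \tag{11}$$

Let $\hat b_j=B^\top D^{1/2}u_j$ and $\hat z_j=Z^\top D^{1/2}u_j$. In these coordinates $A$ and $Q$ are diagonal, with entries $s_j$ and $1-s_j$. Choose $Z$ by
$$\hat z_j=s_jw_j,\qquad w_j:=\frac{\hat b_j}{s_j+2\theta(1-s_j)}.$$
Then $\hat z_j-\hat b_j=-2\theta(1-s_j)w_j$. Put $v_j:=\sqrt{s_j(1-s_j)}\,w_j$, so that $v_0=0$. The first three terms of (4) sum to
$$\theta\sum_j\big[-2s_j(1-s_j)^2-s_j^2(1-s_j)+s_j(1-s_j)^2\big]\|w_j\|^2=-\theta\sum_{j\ge1}\|v_j\|^2. \tag{12}$$

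It remains to choose $P$. Let $W$ have rows $v_j^\top$ for $j\ge1$, and let $S=\operatorname{diag}(s_j)_{j\ge1}$. Then $Z^\top QZ=W^\top SW$. Take a singular value decomposition $S^{1/2}W=\sum_l\sigma_la_lc_l^\top$ with $\sigma_l>0$, and put $p_l:=a_l^\top Sa_l$. By Cauchy–Schwarz,
$$\sigma_l=a_l^\top S^{1/2}Wc_l\le\sqrt{p_l}\,\|Wc_l\|.$$
Thus $p_l\in(0,1]$, and $\sum_lp_l\le\operatorname{tr}S\le\rho$ by (11).

Let $\omega=\min\{1,\rho/d\}$. For $\nu\in(0,1)$, the matrix $P=(1-\nu)\sum_lp_lc_lc_l^\top+\nu\omega I$ belongs to $\mathcal P$, and
$$\operatorname{tr}(P^{-1}Z^\top QZ)\le\frac1{1-\nu}\sum_l\frac{\sigma_l^2}{p_l}\le\frac1{1-\nu}\sum_{j\ge1}\|v_j\|^2.$$
Combining this with (12) and letting $\nu\to0$ gives $\inf_{Z,P}\Phi\le0$.

**Computation.** We may assume $\epsilon_0\le1$. Take $(Z,P)$ with $\Psi(Z,P)\le\epsilon_0/4$. Inequality (7), with $H=\{1,\dots,n\}$, $x=0$ and $y_i=0$, gives $\|Z\|_F\le R:=2\|B\|_F+1$.

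For every $A\in\mathcal K$, the last term of (4) is at most $\epsilon_0/4+\langle B,Q_AZ\rangle\le R^2$. Replacing $P$ by $(1-\nu)P+\nu\omega I$, with $\nu=\epsilon_0/(8R^2)$, therefore raises $\Psi$ by at most $\epsilon_0/4$. So $\Psi$ has minimum at most $\epsilon_0/2$ on the convex set
$$\{\|Z\|_F\le R,\ \nu\omega I\preceq P\preceq I,\ \operatorname{tr}P\le\rho\}.$$
This set contains a ball of radius $\omega/4$. On it, $\Psi$ is convex, with Lipschitz constant polynomial in $n,d,R,1/\theta,1/\epsilon_0$.

Approximate values and subgradients of $\Psi$ are obtained by maximizing a linear function over $\mathcal K$, which is a semidefinite program. Within the hyperplane $\operatorname{tr}A=1$, the set $\mathcal K$ contains a ball of inverse-polynomial radius around $\frac{n-1}{n^2}\mathbf 1\mathbf 1^\top+\frac1{n^2}I$; here we use $r\le n-1$ and the identity $Q_A\mathbf 1=0$. The ellipsoid method [27] thus solves the inner and outer problems to the required accuracy in polynomial time. □

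## Appendix II: Proof of Theorem 1

Write $x^*=x_H^*$, $\Lambda=\Lambda_\rho(\Sigma_H)$ and $\beta=1-\alpha\mu=1-2\theta$. For $i\in H$, define
$$F_{i,j}(x):=h_i(x;j)-h_i(x^*;j)-\langle\nabla h_i(x^*;j),x-x^*\rangle.$$
This function is convex, nonnegative and $(L-\mu)$-smooth, and it vanishes at $x^*$. The Lyapunov function is
$$T^k:=\frac1{|H|}\sum_{i\in H}\Big(\|x_i^k-x^*\|^2+\frac2\mu S_i^k\Big),\qquad S_i^k:=\frac1J\sum_jF_{i,j}(\phi_{i,j}^k).$$
Note that $T^0\le\kappa\|x^0-x^*\|^2$.

Let $\mathbb E_k$ denote expectation given the history before iteration $k$, which determines $Z^k$. Put $u_i=x_i^k-x^*$ and $e_i=z_i^k-x^*$. By induction, $g_i^k=\frac1J\sum_j\nabla h_i(\phi_{i,j}^k;j)$ for $i\in H$. Hence
$$\tilde g_i:=\frac1J\sum_j\nabla F_{i,j}(\phi_{i,j}^k)=g_i^k-\nabla f_i(x^*)+\mu x^*.$$

**Bounding the aggregation step.** Apply (7) with $x=x^*$ and $y_i=\alpha\nabla f_i(x^*)$. These vectors sum to zero, and
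$$z_i^k-b_i^k-y_i=e_i-\beta u_i+\alpha\tilde g_i.$$
Multiply (7) by two, and use $2\beta\langle u_i,e_i\rangle\le\beta\|u_i\|^2+\beta\|e_i\|^2$ and $2-\beta-2\theta=1$. This gives
$$\frac1{|H|}\sum_{i\in H}\big(\|e_i\|^2+2\alpha\langle\tilde g_i,e_i\rangle\big)\le\frac1{|H|}\sum_{i\in H}\beta\|u_i\|^2+\frac\alpha\mu\Lambda+\alpha\mu\varepsilon. \tag{13}$$
This inequality holds for all values of the rows of $B^k$ outside $H$. The Byzantine clients play no further part in the proof.

**Bounding the client step.** Fix $i\in H$. Abbreviate $F_j=F_{i,j}$ and $\phi_j=\phi_{i,j}^k$, and put
$$\hat\phi_j=(1-\tau)\phi_j+\tau z_i^k,\qquad \Delta_j=\nabla F_j(\hat\phi_j)-\nabla F_j(\phi_j),\qquad \hat S=\frac1J\sum_jF_j(\hat\phi_j).$$
Each index $j$ is used with probability $\gamma/J$, and then $\delta_i^k=\Delta_j$. If the client is inactive, $\delta_i^k=0$. Therefore
$$\mathbb E_k\|x_i^{k+1}-x^*\|^2=\|e_i\|^2+2\alpha\langle\tilde g_i,e_i\rangle-\frac{2\alpha}J\sum_j\langle\nabla F_j(\hat\phi_j),e_i\rangle+\frac{\alpha^2}{\gamma J}\sum_j\|\Delta_j\|^2. \tag{14}$$
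Since $\gamma/J=\alpha\mu/\tau$, we also have
$$\frac2\mu\mathbb E_kS_i^{k+1}=\Big(\frac2\mu-\frac{2\alpha}\tau\Big)S_i^k+\frac{2\alpha}\tau\hat S. \tag{15}$$

A convex $L$-smooth function $F$ satisfies [23, Theorem 2.1.5]
$$\langle\nabla F(a),a-b\rangle\ge F(a)-F(b)+\frac1{2L}\|\nabla F(a)-\nabla F(b)\|^2.$$
Apply this to both parts of $e_i=(\hat\phi_j-x^*)+\frac{1-\tau}\tau(\hat\phi_j-\phi_j)$, and drop the gradient term from the first part:
$$\langle\nabla F_j(\hat\phi_j),e_i\rangle\ge\frac1\tau F_j(\hat\phi_j)-\frac{1-\tau}\tau F_j(\phi_j)+\frac{1-\tau}{2\tau L}\|\Delta_j\|^2. \tag{16}$$

Insert (16) into (14) and add (15). The terms in $\hat S$ cancel. The coefficient of $S_i^k$ becomes $\frac2\mu-2\alpha=\frac{2\beta}\mu$. The coefficient of $\frac1J\sum_j\|\Delta_j\|^2$ is
$$\frac{\alpha}{\tau L}\Big(\frac{\tau^2\kappa}J-(1-\tau)\Big)=\frac\alpha{\tau L}\big((1-\tau)^2-(1-\tau)\big)\le0.$$
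Hence
$$\mathbb E_k\Big[\|x_i^{k+1}-x^*\|^2+\frac2\mu S_i^{k+1}\Big]\le\|e_i\|^2+2\alpha\langle\tilde g_i,e_i\rangle+\frac{2\beta}\mu S_i^k. \tag{17}$$

**Combining the bounds.** Average (17) over $H$ and use (13):
$$\mathbb E_kT^{k+1}\le\beta T^k+(1-\beta)\Big(\frac\Lambda{\mu^2}+\varepsilon\Big).$$
Taking expectations and iterating proves (8). □

## Appendix III: Proof of Corollary 1

We drop the index $k$ and let $X$ have rows $x_1^\top,\dots,x_n^\top$.

**(a)** Here $\rho<1$. Consider
$$G(x_0;A):=\langle X-\mathbf 1x_0^\top,A(X-\mathbf 1x_0^\top)\rangle-\frac\rho{1-\rho}\langle X,Q_AX\rangle.$$
It is convex in $x_0$ and linear in $A$.

Fix $A\in\mathcal K$, use the notation of Appendix I, and choose $x_0=X^\top D\mathbf 1/\operatorname{tr}D$. The coordinates $\hat x_j=(X-\mathbf 1x_0^\top)^\top D^{1/2}u_j$ then satisfy $\hat x_0=0$. By (11), $s_j\le\rho$ for $j\ge1$. Since $Q_A\mathbf 1=0$,
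$$G=\sum_{j\ge1}\Big(s_j-\frac{\rho(1-s_j)}{1-\rho}\Big)\|\hat x_j\|^2\le0.$$

Sion's theorem gives $\inf_{x_0}\max_AG\le0$. The choice $A=\mathbf 1\mathbf 1^\top/n$ confines near-minimizers to an explicit ball. As in Appendix I, the ellipsoid method finds $x_0$ with $\max_AG\le q\varepsilon$. Taking $A=A_H$ yields
$$\|x_0-\bar x_H\|^2\le\frac\rho{1-\rho}\cdot\frac1{|H|}\sum_{i\in H}\|x_i-\bar x_H\|^2+\rho\varepsilon.$$
Consequently, for every $x$,
$$\|x_0-x\|^2\le\frac{\|x_0-\bar x_H\|^2}\rho+\frac{\|\bar x_H-x\|^2}{1-\rho}\le\frac1{1-\rho}\cdot\frac1{|H|}\sum_{i\in H}\|x_i-x\|^2+\varepsilon. \tag{18}$$
Now set $x=x_H^*$ and apply (8).

**(b)** Let $N_i$ index the $\lceil r/2\rceil$ models nearest to $x_i$, counting $x_i$ itself, and let $t_i$ be the largest of their distances to $x_i$. Scan the clients in order of increasing $t_i$. Keep $x_i$ if $N_i$ is disjoint from the sets $N_l$ of all models kept earlier. At most $2n/r$ models are kept.

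Put $t^2=\frac2{|H|}\sum_{i\in H}\|x_i-x_H^*\|^2$. By Markov's inequality, at least $\lceil r/2\rceil$ models lie within $t$ of $x_H^*$. Any such model $x_i$ has $t_i\le2t$. Either it is kept, or $N_i$ meets the set $N_l$ of a kept model with $t_l\le t_i$. In both cases a kept model lies within $5t$ of $x_H^*$. □

## Appendix IV: Proof of Theorem 2

The upper bounds follow from Theorem 1 and Corollary 1(a), because $\Lambda_\rho$ is monotone in the semidefinite order and $\varepsilon$ is arbitrary. For the lower bounds, rescale and rotate so that $\mu=1$ and $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ in the basis $\mathbf e_1,\dots,\mathbf e_d$. For $m=0$, the construction below is the usual two-point argument [4], [5].

**Indistinguishable instances.** Give client $i$ the loss $\frac12\|x-a_i\|^2$ on every sample, and let all $n$ clients follow the protocol. Call a set $H$ of $r$ clients *admissible* if the covariance of $(a_i)_{i\in H}$ is at most $\Sigma$. Each admissible set defines an instance with optimum $\bar a_H$, and the outputs have the same distribution in all these instances.

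Fix an iteration, and let $E$ be the largest expected error over the admissible sets. We may assume that $E$ is finite. By Jensen's inequality, the expected outputs $w_i$ satisfy
$$\sum_{i\in H}\|w_i-\bar a_H\|^2\le rE\quad\text{for every admissible }H. \tag{19}$$
There are finitely many sets. A lower bound on $E$ that holds at every iteration therefore also bounds the worst-case limit superior.

**Construction.** Let $\eta=\sqrt{m/r}$. We may assume $\eta<\frac14$. Put $s_0=q-mr$ if $m<d$, and $s_0=0$ otherwise. Then $0\le s_0<r$ and
$$\Lambda_\rho(\Sigma)=\sum_{j\le m}\lambda_j+\frac{s_0}r\lambda_{m+1}.$$
Let $s=\min\{s_0,\ r-1-\lfloor\sqrt{mr}\rfloor\}$ and $r'=r-s$. These satisfy $r'>m$, $m/r'\le\eta$ and $s\ge s_0-\eta r$. Place:

- $r$ clients at $c_j=\sqrt{r(1-m/r')\lambda_j}\,\mathbf e_j$, for each $j=1,\dots,m$;
- $r'-m$ clients at $c_0=-\frac1{r'-m}\sum_{j=1}^mc_j$;
- if $s>0$, $s$ clients at each of the two points $\pm r\sqrt{\lambda_{m+1}/(sr')}\,\mathbf e_{m+1}$.

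This uses $mr+r+s-m\le n$ clients. Place the others anywhere.

For $1\le j\le m$, the group at $c_j$ has zero covariance and is admissible. By (19), it contains a client $i_j$ with $\|w_{i_j}-c_j\|^2\le E$.

Let $U$ consist of $i_1,\dots,i_m$ and the $r'-m$ clients placed at $c_0$. Then $|U|=r'$, and its points sum to zero. Let $H^\pm$ be $U$ together with the $s$ clients of the corresponding sign. The mean of $H^\pm$ is $\pm v$, where $v=\sqrt{s\lambda_{m+1}/r'}\,\mathbf e_{m+1}$, and $v=0$ if $s=0$.

The covariance of $H^\pm$ is block diagonal. With $C=[c_1\cdots c_m]$, its part on the first $m$ coordinates is
$$\frac1rC\Big(I+\frac{\mathbf 1\mathbf 1^\top}{r'-m}\Big)C^\top\preceq\frac{r'}{r(r'-m)}CC^\top=\sum_{j\le m}\lambda_j\mathbf e_j\mathbf e_j^\top.$$
If $s>0$, the variance in coordinate $m+1$ is $(r-s)\lambda_{m+1}/r'=\lambda_{m+1}$. So both $H^+$ and $H^-$ are admissible.

**The bound.** Average (19) over $H^+$ and $H^-$, keeping only the clients in $U$:
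$$rE\ge\sum_{i\in U}\big(\|w_i\|^2+\|v\|^2\big)\ge\sum_{j=1}^m\|w_{i_j}\|^2+s\lambda_{m+1}.$$
The triangle inequality now gives
$$\sqrt{rE}+\sqrt{mE}\ge\Big(\sum_{j=1}^m\|c_j\|^2+s\lambda_{m+1}\Big)^{1/2}\ge\sqrt{r(1-2\eta)\Lambda_\rho(\Sigma)}.$$
The last step uses $\eta\lambda_{m+1}\le\eta\Lambda_\rho(\Sigma)$, which holds because either $m\ge1$ or $\eta=0$. Hence
$$E\ge\frac{1-2\eta}{(1+\eta)^2}\Lambda_\rho(\Sigma)\ge(1-4\eta)\Lambda_\rho(\Sigma),$$
which proves (9).

If $q<r$, then $m=0$ and $s=q$, so the two sides of (9) agree. Moreover, any server output has expected squared distance at least $\|v\|^2=q\lambda_1/(r-q)$ from one of $\pm v$. This proves (10).

For Remark 3 we may assume $m_0<r$. Use the same construction with $m=m_0$, $s=0$, and groups of $r_0$ clients at $c_1,\dots,c_m$. The hypothesis forces $w_{i_j}\to c_j$. The limiting error on $U$ is then at least $\frac1r\sum_{j=1}^m\|c_j\|^2=(1-m_0/r)\Lambda_{m_0}(\Sigma)$. □

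## Appendix V: Proof of Corollary 2

**Changing the reference point.** Let $H$ contain at least $r$ regular clients and no others. Let $\bar a$ and $\Sigma^\circ$ be the mean and covariance over $H$ of $a_i:=\nabla f_i(x^\circ)$.

Repeat Appendix II with $x^\circ$ in place of $x^*$ and with $y_i=\alpha(a_i-\bar a)$. Inequality (17) is unchanged. Since $\theta\le\frac14$, the term $\beta\|u_i\|^2$ in (13) becomes
$$\beta^{-1}\|\beta u_i-\alpha\bar a\|^2\le(1-\theta)\|u_i\|^2+\frac{5\alpha}\mu\|\bar a\|^2.$$
The recursion now contracts by the factor $1-\theta$. Using (18) and $\rho\le\frac12$, we get
$$\limsup_k\mathbb E\|x_0^k-x^\circ\|^2\le\frac4{\mu^2}\big(\rho\|\Sigma^\circ\|_{\rm op}+5\|\bar a\|^2\big)+5\varepsilon. \tag{20}$$

**Finding a good set $H$.** We combine truncation [24], Gaussian rounding [28] and a minimax choice of weights [29]. We may assume $V\ne0$. Before corruption, $a_1,\dots,a_n$ are i.i.d. with mean zero and covariance $V/J$. Put $\ell=q-q_0$, so that $\ell\ge Ct$ and $q\le2\ell$. Set
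$$s^2=C_1\frac nJ\Big(\frac{\|V\|_{\rm op}}\ell+\frac{\operatorname{tr}V}{\ell^2}\Big).$$
Let $\psi(u)=\max\{-1,\min\{u,1\}\}$, and for $p=1,2$ define
$$U_p=\sup_{\|v\|\le1}\Big|\sum_{i=1}^n\psi(\langle a_i,v\rangle/s)^p\Big|.$$

We have $|u-\psi(u)|\le u^2$ and $\psi(u)^2\le u^2$. So the absolute mean and the variance of each summand are at most $\sigma^2:=\|V\|_{\rm op}/(Js^2)\le\ell/(C_1n)$.

Let $\tilde U_p$ be the same supremum with centered summands. The function $\psi^p$ is 2-Lipschitz and vanishes at zero. Symmetrization and contraction [30] give
$$\mathbb E\tilde U_p\le\frac{8\sqrt{n\operatorname{tr}V/J}}{s}\le\frac{8\ell}{\sqrt{C_1}}.$$
Bousquet's inequality [31], for centered summands bounded by 2 with variance at most $\sigma^2$, gives
$$\tilde U_p\le2\,\mathbb E\tilde U_p+\sqrt{2n\sigma^2t}+4t$$
with probability at least $1-e^{-t}$. For large enough $C$ and $C_1$, it follows that $U_1,U_2\le\ell/14$ with probability at least $1-2e^{-t}$. We work on this event.

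Let $M\succeq0$ have trace one, and draw $v\sim\mathcal N(0,M)$. For each $i$, $\langle a_i,v\rangle^2\ge a_i^\top Ma_i$ with probability above $0.3$. Also, $\sum_i\psi(\langle a_i,v\rangle/s)^2\le(1+\|v\|^2)U_2$. Taking expectations over $v$ gives
$$\sum_i\min\{1,\ a_i^\top Ma_i/s^2\}\le7U_2\le\ell/2.$$
Thus the weights $w_i=\mathbb 1[a_i^\top Ma_i\le s^2]$ satisfy
$$\sum_i(1-w_i)\le\ell/2,\qquad \sum_iw_ia_i^\top Ma_i\le\ell s^2/2.$$
By the minimax theorem, a single $w\in[0,1]^n$ satisfies both bounds for all such $M$.

Let $H$ be the set of regular clients with $w_i\ge\frac12$. Then $|H|\ge n-\ell-q_0=r$ and $\sum_{i\in H}a_ia_i^\top\preceq\ell s^2I$. For every unit vector $v$,
$$\frac1s\Big|\sum_{i\in H}\langle a_i,v\rangle\Big|\le U_1+q+\frac1{s^2}\sum_{i\in H}\langle a_i,v\rangle^2\le4\ell.$$
So $\|\bar a\|\le4\ell s/r$ and $\rho\|\Sigma^\circ\|_{\rm op}\le2\ell^2s^2/r^2$. Substituting into (20) and using $r\ge2n/3$ completes the proof. □

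## References

[1] Z. Zhu, Y. Huang, C. Zhao, and J. Xu, "Asynchronous Byzantine-robust stochastic aggregation with variance reduction for distributed learning," *IEEE CDC*, 2023.

[2] P. Blanchard, E. M. El Mhamdi, R. Guerraoui, and J. Stainer, "Machine learning with adversaries: Byzantine tolerant gradient descent," *NeurIPS*, 2017.

[3] D. Yin, Y. Chen, K. Ramchandran, and P. Bartlett, "Byzantine-robust distributed learning: Towards optimal statistical rates," *ICML*, 2018.

[4] S. P. Karimireddy, L. He, and M. Jaggi, "Byzantine-robust learning on heterogeneous datasets via bucketing," *ICLR*, 2022.

[5] Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, and J. Stephan, "Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity," *AISTATS*, 2023.

[6] Z. Wu, Q. Ling, T. Chen, and G. B. Giannakis, "Federated variance-reduced stochastic gradient descent with robustness to Byzantine attacks," *IEEE Trans. Signal Process.*, vol. 68, 2020.

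[7] G. Malinovsky, P. Richtárik, S. Horváth, and E. Gorbunov, "Byzantine robustness and partial participation can be achieved at once: Just clip gradient differences," *NeurIPS*, 2024.

[8] Q. Shi, J. Peng, K. Yuan, X. Wang, and Q. Ling, "Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity," arXiv:2503.16337, 2025.

[9] R. Gaucher, A. Dieuleveut, and H. Hendrikx, "From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity," arXiv:2602.03329, 2026.

[10] Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, and G. Rizk, "Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity," *NeurIPS*, 2023.

[11] B. Zhu, L. Wang, Q. Pang, S. Wang, J. Jiao, D. Song, and M. I. Jordan, "Byzantine-robust federated learning with optimal statistical rates," *AISTATS*, 2023.

[12] M. Charikar, J. Steinhardt, and G. Valiant, "Learning from untrusted data," *STOC*, 2017.

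[13] M. Werner, L. He, M. Jordan, M. Jaggi, and S. P. Karimireddy, "Provably personalized and robust federated learning," arXiv:2306.08393, 2023.

[14] Y. Allouah, A. El Mrini, R. Guerraoui, N. Gupta, and R. Pinot, "Fine-tuning personalization in federated learning to mitigate adversarial clients," *NeurIPS*, 2024.

[15] W. Ben-Ameur, P. Bianchi, and J. Jakubowicz, "Robust distributed consensus using total variation," *IEEE Trans. Autom. Control*, vol. 61, no. 6, 2016.

[16] L. Li, W. Xu, T. Chen, G. B. Giannakis, and Q. Ling, "RSA: Byzantine-robust stochastic aggregation methods for distributed learning from heterogeneous datasets," *AAAI*, 2019.

[17] Y. Tian, M. Li, and M. Avella Medina, "Contaminated multi-task learning with heterogeneity: Fundamental limits and optimal algorithms," arXiv:2607.02681, 2026.

[18] L. Jacob, F. Bach, and J.-P. Vert, "Clustered multi-task learning: A convex formulation," *NeurIPS*, 2008.

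[19] A. M. McDonald, M. Pontil, and D. Stamos, "New perspectives on k-support and cluster norms," *J. Mach. Learn. Res.*, vol. 17, 2016.

[20] J. Peng and Y. Wei, "Approximating K-means-type clustering via semidefinite programming," *SIAM J. Optim.*, vol. 18, 2007.

[21] A. Defazio, F. Bach, and S. Lacoste-Julien, "SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives," *NeurIPS*, 2014.

[22] G. Lan and Y. Zhou, "Random gradient extrapolation for distributed and stochastic optimization," *SIAM J. Optim.*, vol. 28, 2018.

[23] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[24] G. Lugosi and S. Mendelson, "Robust multivariate mean estimation: The optimality of trimmed mean," *Ann. Statist.*, vol. 49, 2021.

[25] H. Debrunner and P. Flor, "Ein Erweiterungssatz für monotone Mengen," *Arch. Math.*, vol. 15, 1964.

[26] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.

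[27] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[28] J. Depersin and G. Lecué, "Robust sub-Gaussian estimation of a mean vector in nearly linear time," *Ann. Statist.*, vol. 50, 2022.

[29] I. Diakonikolas, D. M. Kane, and A. Pensia, "Outlier robust mean estimation with subgaussian rates via stability," *NeurIPS*, 2020.

[30] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[31] O. Bousquet, "A Bennett concentration inequality and its application to suprema of empirical processes," *C. R. Math.*, vol. 334, 2002.
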